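# The Minimax Exponent of Error Density Estimation in Regression with Covariate-Dependent Censoring

Claude

*Autonomous unpublished manuscript*

**Abstract**

Kernel estimators based on censored regression residuals are known to be uniformly consistent for the error density. This paper determines the best possible exponent of uniform convergence. The covariate has a density bounded above and below on $[0,1]^d$, and the regression function is $\alpha$-Hölder. The error has median zero, is independent of the covariate and the censoring time, and has a $\beta$-Hölder density, $\beta>1$, which is positive at zero. The conditional distribution function of the censoring time is $\nu$-Hölder in time, where $\nu=0$ means no restriction, and need not be smooth in the covariate. Under tail and follow-up conditions, and for large enough class constants, the minimax uniform risk on the follow-up range is $n^{-\kappa+o(1)}$, where
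$$\kappa=\min\Big\{\frac{\beta}{2\beta+1},\ \frac{\alpha\beta}{2\alpha+d},\ \frac{\alpha+a}{d+2a+(a-\nu d)_+/\beta}\Big\},\qquad a=\min(\alpha,1).$$
The third term persists for uniform design and arbitrarily light censoring. The formula gives the sharp smoothness threshold for attaining the rate of an oracle who knows the regression function.

**Keywords:** Censored data, error density, regression residuals, minimax rate, oracle rate.

**AMS Subject Classification:** 62N02, 62G07, 62C20.

## §1. Introduction

Suppose that $n$ independent and identically distributed (i.i.d.) subjects follow the model
$$Y_i=m(X_i)+e_i,\qquad X_i\in[0,1]^d,\tag{1.1}$$
where $m$ is unknown and $e_i$ has distribution function $F$, density $f$ and hazard rate $\lambda=f/(1-F)$. The response is censored by a variable $C_i$, so the data are $X_i$, $Z_i=\min(Y_i,C_i)$ and $\delta_i=I(Y_i\le C_i)$. We want to estimate $f$.

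For complete data this problem was treated by Cheng [1], Efromovich [2] and Plancade [3], among others. With one covariate, a differentiable $m$ and a twice differentiable $f$, Efromovich showed that residuals do as well as the true errors in mean integrated squared error. He conjectured that optimal results could also be obtained for censored regression [2, Section 4].

For censored data, Van Keilegom and Akritas [4] studied the Kaplan–Meier estimator computed from residuals $\widehat z_i=Z_i-m_n(X_i)$, and Van Keilegom and Veraverbeke [5] smoothed it with a kernel. Both papers have one covariate and smooth conditional distributions. Zhou, Shi and Zhao [6] proved that the kernel estimator is uniformly consistent on compact intervals when the bandwidth dominates the uniform error of $m_n$. These results do not say how accurately $f$ can be estimated, or when knowledge of $m$ would improve the rate.

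Censoring brings a difficulty of its own. For a fixed $m_n$, put $d_n=m_n-m$. The residual Kaplan–Meier estimator aims at the hazard rate
$$\mathsf E\{\lambda(t+d_n(X))\mid \widehat z\ge t\}\approx\lambda(t)+\lambda'(t)\,\mathsf E\{d_n(X)\mid\widehat z\ge t\}.$$
When $C$ depends on $X$, the composition of the risk set changes with $t$. The last term is then a first order bias which recentring does not remove.

The purpose of this paper is to find the minimax exponent when no smoothness in $X$ is imposed on the censoring. Under assumptions (A1)–(A4) of Section 2, with a large enough constant $L$, we prove that it is $\kappa=\min(\kappa_1,\kappa_2,\kappa_3)$, where
$$\kappa_1=\frac{\beta}{2\beta+1},\qquad \kappa_2=\frac{\alpha\beta}{2\alpha+d},\qquad \kappa_3=\kappa_3(\nu)=\frac{\alpha+a}{d+2a+(a-\nu d)_+/\beta}\tag{1.2}$$
and $a=\min(\alpha,1)$. This holds for all $d\ge1$, $\alpha>0$, $\beta>1$ and $0\le\nu\le1$. The first exponent is that of the oracle. The second arises because $f$ cannot be resolved on a scale finer than the error in $m$. The third arises because censoring that is independent given $X$, but varies quickly with $X$, can imitate dependent censoring. It is a quantitative counterpart of the nonidentifiability found by Tsiatis [7]. For $\alpha\le1$ and $\nu=0$ it has the same form as the exponent of Kennedy et al. [8] for heterogeneous treatment effects.

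Several ideas are borrowed. Robins et al. [9] compared observations with close covariates. The correction of a close pair by interpolation points is due to Aronow and Lopatto [10] and Dobriban et al. [11], who estimated a variance from complete data. Our lower bound for $\kappa_3$ adapts the moment matching scheme of [10], including its truncated interpolation polynomials and its representation cost. The bound for $\kappa_2$ is in the spirit of Lepski, Nemirovski and Spokoiny [12]. The main new ingredients are an estimating equation built on joint risk sets of neighbouring subjects, and priors in which competing causes of censoring conceal a local change in the hazard rate.

Section 2 gives the assumptions and notation. Section 3 constructs the estimator and bounds its risk. Section 4 proves the lower bounds, and Section 5 gives examples.

## §2. Assumptions and Some Notations

Fix $d,\alpha,\beta,\nu$ as above, a horizon $T>0$ and a constant $L>1$. The norm $\|\cdot\|_{C^s}$ controls the derivatives of order less than $s$ and the Hölder seminorm of order $s-\lceil s\rceil+1$ of the highest ones. Put $z=Z-m(X)$ and $\varpi(t)=(1+|t|)^{-3}$. The value $C=+\infty$ is allowed. Let $\mathcal P$ be the class of models satisfying the following conditions.

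**(A1)** $X$ has a density with values in $[1/L,L]$ on $[0,1]^d$, and $\|m\|_{C^\alpha}\le L$.

**(A2)** $e$ is independent of $(X,C)$. Moreover $F(0)=1/2$, $f(0)\ge1/L$, $\|f\|_{C^\beta}\le L$ and $|f'|\le L\varpi$.

**(A3)** $\mathsf P(z>1/L\mid X)\ge1/L$ almost surely, and $\mathsf P(z>T+1/L)\ge1/L$.

**(A4)** $\mathsf P(t\le C\le t+h\mid X)\le Lh^\nu$ for all real $t$ and all $h>0$.

We centre at the median because the mean need not be identifiable under finite follow-up. The normal, logistic, extreme value and Cauchy laws, so centred, satisfy (A2). The second part of (A3) is marginal, so follow-up needs to reach $T$ for only some covariate values. Condition (A4) is empty for $\nu=0$, and asks for a bounded conditional censoring density for $\nu=1$.

Write $\|g\|=\sup_{t\le T}|g(t)|$ and
$$\mathcal R_n=\inf_{\widehat f}\sup_{\mathcal P}\mathsf E\|\widehat f-f\|.$$
Throughout, $n$ is large. The constants $c,K$, and those implied by $\lesssim$ and $\asymp$, depend only on fixed parameters. Put
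$$r=n^{-\alpha/(2\alpha+d)}+n^{-1/3},\qquad \nu'=\min(\nu,\beta-1),\qquad \kappa_0=\min\Big(\frac12,\frac{\alpha+a}{d+2a}\Big).$$

Let $\mathcal G$ consist of the functions $g\ge0$ on $(-\infty,T+1/L]$ with
$$\|g\|_{C^\beta}\le L_1,\qquad |g'|\le L_1\varpi,\qquad g(0)\ge1/L,\qquad \int_{-\infty}^0g=\log2.$$
By (A2) and (A3), we can fix $L_1$ so that $\lambda\in\mathcal G$ throughout $\mathcal P$. Every $g\in\mathcal G$ satisfies $g(t)\lesssim(1+|t|)^{-2}$. For $g\in\mathcal G$ write $\Delta=\lambda-g$ and $D(t)=\int_{-\infty}^t\Delta$. Then $D(0)=0$, and the Landau–Kolmogorov inequalities give
$$\|\Delta'\|\lesssim\|\Delta\|^{1-1/\beta},\qquad \|\Delta\|\lesssim\|D\|^{1/2}.\tag{2.1}$$

The first $\lfloor n/2\rfloor$ observations will provide a pilot estimator $m_n$ with $\|m_n\|_{C^\alpha}\le L$. Of the others we use an independent Poisson number with mean $n/4$, so that disjoint regions contain independent data. Too few are available only with exponentially small probability, which can be ignored because our estimators are bounded. The loss is convex, so averaging removes this randomization without increasing the risk.

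Let $q-1$ be the dimension of the space of polynomials of degree less than $\alpha$ in $d$ variables. Fix small balls $B_2,\dots,B_q\subset[0,1]^d$ such that any points $x_j\in B_j$ have Lagrange polynomials $P_2,\dots,P_q$ in this space with uniformly bounded coefficients.

Divide $[0,1]^d$ into cubes of side $1/\lceil n^{1/d}\rceil$. For $0<u\le1$, call a cube $b$ a *$u$-block* if it contains exactly $q+1$ covariates $X_{b0},\dots,X_{bq}$, listed in sample order, whose images $x_0,\dots,x_q$ after rescaling $b$ to $[0,1]^d$ satisfy
$$|x_0-x_1|\le u,\qquad x_j\in B_j\quad(j\ge2).$$
Put $c_{b0}=1$, $c_{b1}=-1$ and $c_{bj}=P_j(x_1)-P_j(x_0)$ for $j\ge2$. These coefficients annihilate polynomials of degree less than $\alpha$. With $d_{bj}=d_n(X_{bj})$, Taylor expansion at $X_{b0}$ therefore gives
$$|c_{bj}|\lesssim u\quad(j\ge2),\qquad \Big|\sum_{j=0}^qc_{bj}d_{bj}\Big|\lesssim\epsilon(u):=u^an^{-\alpha/d}.\tag{2.2}$$

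Let $M=nu^d$ and $N_{bj}(t)=I(\widehat z_{bj}\le t,\delta_{bj}=1)$. For $\mathbf t=(t_0,\dots,t_q)\in\mathbb T=(-\infty,T]\times(-\infty,0]^q$, define
$$R_b(\mathbf t)=\prod_{j=0}^qI(\widehat z_{bj}\ge t_j),\qquad \omega_b(\mathbf t)=\frac{R_b(\mathbf t)}{\max\{\sum_{b'}R_{b'}(\mathbf t),\,c_0M\}}.$$
Sums run over the $u$-blocks, and $c_0$ is the constant in (3.3) below. Our estimating function is
$$S_u(g,\psi)=\sum_b\sum_{j=0}^qc_{bj}\int_{\mathbb T}\psi(t_0)\,\omega_b(\mathbf t)\,\{\mathrm dN_{bj}(t_j)-g(t_j)\mathrm dt_j\}\prod_{i\ne j}g'(t_i)\,\mathrm dt_i.\tag{2.3}$$
All members of a block receive the same weight. This is what allows (2.2) to control the first order bias, whatever their censoring distributions are.

Finally, let $\mathcal I_k(t)$ be the interval of the form $(T-(i+1)2^{-k},T-i2^{-k}]$ that contains $t$, and let $\phi_{k,t}$ be the uniform density on it. Put $\psi_{0,t}=\phi_{0,t}$ and $\psi_{k,t}=\phi_{k,t}-\phi_{k-1,t}$ for $k\ge1$. Write $1_t$ for the indicator of $(-\infty,t]$.

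## §3. Uniform Convergence Rate of the Estimator

We need two lemmas. The first constructs the pilot. It combines the least squares contrast for intensities [13] with pairwise comparisons as in [14].

**Lemma 3.1** Under (A1)–(A3) there is an estimator $m_n$, based on the first half of the sample and satisfying $\|m_n\|_{C^\alpha}\le L$, such that with probability at least $1-n^{-2}$,
$$\int d_n(x)^2\,\mathrm dx\lesssim r^2,\qquad \sup_x|d_n(x)|\le1/L.$$

**Proof** Take a minimal $r$-net of the $C^\alpha$ ball in the uniform norm. Take another of $\mathcal G$ in the seminorm $\{\int_{-\infty}^0(1-t)^2g(t)^2\mathrm dt\}^{1/2}$. This seminorm is $\sqrt3$ times the $L_2(0,1)$ norm of $s^{-5}g(1-s^{-3})$, and these functions of $s$ are uniformly bounded and Lipschitz. A $C^\alpha$ ball on $[0,1]^d$ has entropy $O(r^{-d/\alpha})$ [15, Theorem 2.7.1]. Hence the product $\Theta_n$ of the two nets satisfies
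$$\log|\Theta_n|\lesssim r^{-d/\alpha}+r^{-1}\lesssim nr^2.$$

For $\theta=(\mu,g)\in\Theta_n$ put $\lambda_\theta(x,y)=g(y-\mu(x))$. Given a second element $\theta'$, with first component $\mu'$, let
$$w(x,y)=(1+y^2)\,I\{y\le\min(\mu(x),\mu'(x))\}.$$
Let $\Gamma(\theta,\theta')$ be the average, over the first half of the sample, of
$$\int_{-\infty}^{Z_i}[w(\lambda_\theta^2-\lambda_{\theta'}^2)](X_i,y)\,\mathrm dy-2\delta_i[w(\lambda_\theta-\lambda_{\theta'})](X_i,Z_i).$$
Choose $\widehat\theta=(m_n,\widehat g)$ to minimize $\max_{\theta'}\Gamma(\theta,\theta')$.

Let $\theta^*=(\mu^*,g^*)$ be a net point approximating $(m,\lambda)$, and take $\theta'=\theta^*$. Write $\lambda^0(x,y)=\lambda(y-m(x))$ and $s_\theta^2=\mathsf E\int w(\lambda_\theta-\lambda_{\theta^*})^2\mathrm dy$. By (A3), $\mathsf P(Z\ge y\mid X)\ge1/L$ wherever $w>0$. Thus
$$\mathsf E\,\Gamma(\theta,\theta^*)=\mathsf E\int wI(Z\ge y)\{(\lambda_\theta-\lambda^0)^2-(\lambda_{\theta^*}-\lambda^0)^2\}\,\mathrm dy\ge cs_\theta^2-Kr^2.$$
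All three hazard rates are $O((1+y^2)^{-1})$ there, so the summands are bounded and have second moments $O(s_\theta^2)$. By Bernstein's inequality and a union bound, with probability at least $1-n^{-2}$ and with new constants,
$$\Gamma(\theta,\theta^*)\ge cs_\theta^2-Kr^2\qquad\text{for all }\theta\in\Theta_n.$$
Since $\Gamma$ is antisymmetric, $\Gamma(\widehat\theta,\theta^*)\le\max_{\theta'}\Gamma(\theta^*,\theta')\le Kr^2$. Hence $s_{\widehat\theta}^2\lesssim r^2$.

The functions $\widehat g$ and $g^*$ have the same integral over $(-\infty,0]$. So for each $x$, with $g$ equal to one of them,
$$\Big|\int_{w>0}(\lambda_{\widehat\theta}-\lambda_{\theta^*})(x,y)\,\mathrm dy\Big|=\int_{-|m_n(x)-\mu^*(x)|}^0g\gtrsim|m_n(x)-\mu^*(x)|.$$
The Cauchy–Schwarz inequality now gives the first assertion. The second follows from the first, because $d_n$ lies in a fixed Hölder ball and $r\to0$. □

**Lemma 3.2** Assume (A1)–(A4). Let $h=2^{-k}$ and $M=nu^d$ satisfy $\min(Mr^2,Mh)\ge\log^2n$. There are nonnegative random variables $U,U'$ with
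$$\mathsf EU\lesssim M^{-1/2},\qquad \mathsf EU'\lesssim\{\log n/(Mh)\}^{1/2}$$
such that, outside an event of probability $O(n^{-2})$, every $g\in\mathcal G$ satisfies
$$\sup_{t\le T}|S_u(g,1_t)-g(0)^qD(t)|\lesssim U+\epsilon(u)+u\|D\|+r^2+r\|\Delta\|,\tag{3.1}$$
$$\sup_{T-n<t\le T}\Big|S_u(g,\psi_{k,t})-g(0)^q\!\int\psi_{k,t}\Delta\Big|\lesssim U'+\epsilon(u)h^{\nu'}+\|D\|+r^{\min(\beta,2)}+r\|\Delta\|^{1-1/\beta}.\tag{3.2}$$
The constants do not depend on $u$ or $k$.

**Proof** Condition on a pilot satisfying the conclusions of Lemma 3.1. Each cube is a $u$-block with probability $\asymp u^d$, independently of the others. Given that it is one, the rescaled position of each member has a bounded density, and that of member $0$ is also bounded below. Apply the marginal part of (A3) to member $0$ and the conditional part to the other members. This gives $\mathsf E\sum_bR_b(T,0,\dots,0)\gtrsim M$.

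By Bernstein's inequality, outside an event of probability $O(n^{-2})$,
$$\sum_b1\lesssim M,\qquad \sum_bR_b(T,0,\dots,0)\ge c_0M,\qquad \sum_{b,j}d_{bj}^2\lesssim Mr^2.\tag{3.3}$$
By (A2) and (A4) we may also assume that
$$\#\{b:\widehat z_{b0}\in\operatorname{supp}\psi_{k,t}\}\lesssim Mh^\nu\qquad(T-n<t\le T).\tag{3.4}$$

In (2.3) write
$$\mathrm dN_{bj}(t)=\mathrm d\mathcal M_{bj}(t)+I(\widehat z_{bj}\ge t)\lambda(t+d_{bj})\,\mathrm dt.$$
We bound the martingale part first. Fix $j$ and the $t_i$ with $i\ne j$. Condition on all covariates, all censoring times, and the errors of the members in positions other than $j$. The $\mathcal M_{bj}$ are then orthogonal martingales, and $\omega_b$ is predictable in $t_j$. We always have $\omega_b\lesssim1/M$ and $\sum_b\omega_b^2\lesssim1/M$. Therefore $\sum_bc_{bj}\int\omega_b\,\mathrm d\mathcal M_{bj}$ has predictable variation $O(1/M)$.

In the remaining integrations bound $|g'|$ by $L_1\varpi$, which removes the dependence on $g$. For $j\ge1$, the Cauchy–Schwarz inequality bounds the contribution by $(\int\psi^2\varpi)^{1/2}$ times a variable, free of $\psi$, with mean $O(M^{-1/2})$. The first factor is $O(1)$ for $1_t$ and $O(h^{-1/2})$ for $\psi_{k,t}$.

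For $j=0$ and $\psi=1_t$, Doob's inequality gives $O(M^{-1/2})$. For $j=0$ and $\psi=\psi_{k,t}$, the jumps and the predictable variation are both $O(1/(Mh))$. A martingale with jumps at most $B$ and predictable variation at most $V$ exceeds $x$ in absolute value with probability at most $2\exp\{-x^2/(2V+2Bx)\}$ [16]. There are at most $n^2$ distinct functions $\psi_{k,t}$, so the expected maximum is $O(\{\log n/(Mh)\}^{1/2})$. These bounds define $U$ and $U'$.

For the rest of (2.3) we work on (3.3)–(3.4), where $\sum_b\omega_b=1$ on $\mathbb T$. Write
$$\lambda(t+y)-g(t)=\Delta(t)+yg'(t)+\vartheta(t,y).\tag{3.5}$$
For $t\le T$ and $|y|\le1/L$, Taylor's formula gives
$$|\vartheta(t,y)|\lesssim|y|^{\min(\beta,2)}+|y|\,\|\Delta'\|,\qquad \Big|\int_{-\infty}^t\vartheta(s,y)\,\mathrm ds\Big|\lesssim y^2+|y|\,\|\Delta\|.\tag{3.6}$$
In each coordinate $\omega_b$ is a product of two monotone functions, and its total variation is $O(1/M)$. We treat the three terms of (3.5) in turn.

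The term $\Delta$ contributes exactly $g(0)^q\int\psi\Delta$ for $j=0$. For $j=1$ it contributes zero, since $D(0)=0$. For $j\ge2$, integration by parts in $t_j$ and (2.2) give $O(u\|D\|)$.

The term $yg'$ contributes
$$\int_{\mathbb T}\psi(t_0)\sum_b\omega_b(\mathbf t)\Big(\sum_jc_{bj}d_{bj}\Big)\prod_{i=0}^qg'(t_i)\,\mathrm d\mathbf t,$$
which is $O(\epsilon(u))$ by (2.2). If $\psi=\psi_{k,t}$ with $k\ge1$, then $\int\psi=0$. As $t_0$ varies over the support of $\psi$, the vector $(\omega_b)$ changes by $O(h^\nu)$ in $\ell_1$ by (3.4), and $g'(t_0)$ changes by $O(h^{\min(\beta-1,1)})$. The bound therefore improves to $O(\epsilon(u)h^{\nu'})$.

For the term $\vartheta$, suppose first that $j\ge1$ or $\psi=1_t$. Integration by parts in $t_j$, the second bound in (3.6) and (3.3) give $O(r^2+r\|\Delta\|)$. In the remaining case $\int|\psi_{k,t}|=1$, and the first bound in (3.6) gives $O(r^{\min(\beta,2)}+r\|\Delta'\|)$. An application of (2.1) completes the proof. □

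We can now define the estimator. Put
$$\kappa'=\min\{\kappa_0,\kappa_2,\kappa_3(\nu'),\beta/3\},\qquad \rho=n^{-\kappa'},\qquad \rho_0=n^{-\kappa_0},\qquad \rho_1=\Big(\frac{\log n}n\Big)^{\kappa_1}+\rho(\log n)^{\beta+1}.$$
Let $h_k=2^{-k}$, and choose $k_n$ with $h_{k_n}^\beta\asymp\rho+(\log n/n)^{\kappa_1}$. For a small constant $c_*>0$ put
$$u_*=c_*(n\rho_0^2)^{-1/d},\qquad u_k=\min\{1,(n\rho^2h_k)^{-1/d}\}.$$
Thus coarse features of $f$ are estimated from very close pairs, and fine features from more numerous, less close pairs. Let $\widetilde\lambda\in\mathcal G$ be a measurable choice that minimizes, to within $1$,
$$\mathcal S(g)=\frac1{\rho_0}\sup_{t\le T}|S_{u_*}(g,1_t)|+\frac1{\rho_1}\sup_{T-n<t\le T}\Big|\sum_{k=0}^{k_n}S_{u_k}(g,\psi_{k,t})\Big|.$$
Set $\widetilde F_n(t)=1-\exp(-\int_{-\infty}^t\widetilde\lambda)$ and $\widetilde f_n=\widetilde F_n'$.

**Theorem 3.1** Under (A1)–(A4), uniformly over $\mathcal P$,
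$$\mathsf E\|\widetilde f_n-f\|\lesssim n^{-\kappa}(\log n)^{\beta+1},\qquad \mathsf E\|\widetilde F_n-F\|\lesssim n^{-\kappa_0}.$$
If $\kappa_1<\min(\kappa_2,\kappa_3)$, then $\mathsf E\|\widetilde f_n-f\|\lesssim(\log n/n)^{\kappa_1}$.

**Proof** We first compare the exponents. Both $1/2$ and $\beta/3$ exceed $\kappa_1$, and $(\alpha+a)/(d+2a)\ge\kappa_3$. If $\kappa_3(\nu')\ne\kappa_3$, then $\nu'=\beta-1<a/d$ and
$$\kappa_3(\nu')=\frac{\alpha\beta+a\beta}{d+a(2\beta+1)}.$$
This is an average of $\alpha\beta/d$ and $\kappa_1$ with positive weights, so it exceeds $\min(\kappa_1,\kappa_2)$. Hence $\kappa'\ge\kappa$, and $\kappa'>\kappa_1$ whenever $\kappa_1<\min(\kappa_2,\kappa_3)$. It therefore suffices to prove $\mathsf E\|D\|\lesssim\rho_0$ and $\mathsf E\|\Delta\|\lesssim\rho_1$ for $g=\widetilde\lambda$.

Clearly $r^\beta\lesssim\rho$. Also $r^2\lesssim\rho_0\le\rho$: this is immediate if $\alpha\ge d/2$, and otherwise follows because $(\alpha+x)/(d+2x)$ increases in $x$ and $a\le\alpha$.

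Every value of $\kappa_3(\cdot)$ exceeds $(\alpha+a)/(d+3a)\ge\min(\alpha/d,1/3)$. Hence $\kappa'>\min\{1/3,\alpha/(2\alpha+d)\}$, that is, $r/\rho\ge n^c$. Since $nu_k^dh_k=\min(nh_k,\rho^{-2})$, Lemma 3.2 applies to $(u_*,0)$ and to all $(u_k,k)$ with $k\le k_n$. Its exceptional events contribute $O(n^{-1})$ to the risks, and we work outside them.

The definitions give $\epsilon(u_*)\le\rho_0$ and
$$\epsilon(u_k)h_k^{\nu'}\lesssim\big\{n^{-(\alpha+a)}\rho^{-2a-(a-\nu'd)_+/\beta}\big\}^{1/d}\le\rho,$$
$$\sum_{k\le k_n}\Big(\frac{\log n}{nu_k^dh_k}\Big)^{1/2}\lesssim\Big(\frac{\log n}{nh_{k_n}}\Big)^{1/2}+\rho(\log n)^{3/2}\lesssim\rho_1.$$
Taking $g=\lambda$ in Lemma 3.2 shows that $\mathcal S(\lambda)$ has bounded expectation on this event. So does $\mathcal S(\widetilde\lambda)\le\mathcal S(\lambda)+1$.

Now take $g=\widetilde\lambda$. By (3.1) and (2.1),
$$\|D\|\le V_0+Kc_*\|D\|+Kr\|D\|^{1/2},\qquad \mathsf EV_0\lesssim\rho_0,$$
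where $K$ does not depend on $c_*$. If $Kc_*\le1/2$, this gives $\|D\|\lesssim V_0+r^2$. Thus $\mathsf E\|D\|\lesssim\rho_0$.

Next sum (3.2) over $k$. We have $\sum_k\psi_{k,t}=\phi_{k_n,t}$ and $|\int\phi_{k_n,t}\Delta-\Delta(t)|\le h_{k_n}\|\Delta'\|$. For $t\le T-n$ we have $|\Delta(t)|\lesssim n^{-2}$. Therefore
$$\|\Delta\|\le V_1+K(h_{k_n}+r\log n)\|\Delta\|^{1-1/\beta},\qquad \mathsf EV_1\lesssim\rho_1.$$
It follows that $\|\Delta\|\lesssim V_1+h_{k_n}^\beta+(r\log n)^\beta$, whose expectation is $O(\rho_1)$. □

## §4. Lower Bounds and the Minimax Exponent

From now on $L$ is sufficiently large, depending on $d,\alpha,\beta,T$. In all constructions $X$ is uniform, and $t_0=T/2$. A quantity is *negligible* if it is $O(n^{-p})$ for every $p$.

Call two sequences of error densities *indistinguishable* if there are two priors on $\mathcal P$, carried by models with these respective error densities, for which the total variation distance between the laws of the sample tends to zero. By Le Cam's inequality [17, Chapter 2], the minimax risk for a real functional is then at least $1/2-o(1)$ times the difference of its two values.

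**Lemma 4.1** For every small $\eta>0$ there are indistinguishable densities $f_+,f_-$ with $f_+(t_0)-f_-(t_0)\asymp n^{-\kappa_2-2\beta\eta}$. The models can be taken uncensored.

**Proof** Let $f_\circ$ be the logistic density. Put $\ell=1/\lceil n^{1/(2\alpha+d)}\rceil$, $\epsilon=\ell^\alpha n^{-\eta}$ and $h=\epsilon n^{-\eta}$. For $\Psi\in C_c^\infty(0,T)$ with $\Psi(t_0)=1$, define
$$f_\pm=f_\circ\pm\psi,\qquad \psi(t)=h^{\beta+1}\frac{\mathrm d}{\mathrm dt}\Big\{\Psi(t)\sin\frac{t-t_0}h\Big\}.$$
These densities satisfy (A2) and differ by $2h^\beta$ at $t_0$.

Take a smooth partition of unity $(\varphi_k)$ adapted to the grid of side $\ell$, with at most $3^d$ functions nonzero on each cube. Let $m=\epsilon\sum_k\xi_k\varphi_k$, where the $\xi_k$ are i.i.d. with a density in $C_c^\infty(-1,1)$. Then (A1) holds. Condition on the design. We may assume that each cube has at most $N=2n\ell^d$ points, and we have $N\epsilon^2\le2n^{-2\eta}$.

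Use i.i.d. logistic responses as the reference measure. Given $\xi$, the responses in a set $A$ of cubes have density
$$\prod_{X_i\in A}(1+g_i^\pm)=\sum_S\prod_{i\in S}g_i^\pm,\qquad g_i^\pm=\frac{f_\pm(Y_i-m(X_i))}{f_\circ(Y_i)}-1.\tag{4.1}$$
Each $g_i^\pm$ and its $\xi$-derivatives of order at most $3^d$ are centred and of size $O(\epsilon+h^\beta n^{3^d\eta})$. This is $O(\epsilon)$ for small $\eta$, since $\beta>1$. The terms in (4.1) are orthogonal and remain so after such differentiation. For bounded $|A|$, those with $|S|=j$ have total squared norm at most $(Kn^{-2\eta})^j$.

Let $\mathbb P_A^\pm$ be the law obtained by integrating out $\xi$. We claim that $\mathbb P_A^+-\mathbb P_A^-$ is negligible in total variation, uniformly for bounded $|A|$. The terms with $|S|>j_0$ contribute $O(n^{-\eta j_0})$. For $|S|\le j_0$, only products with an odd number of factors $\psi$ survive in the difference. Writing these factors in complex exponentials produces phases
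$$\frac1h\sum_is_im(X_i)=n^\eta\sum_k\xi_k\sum_is_i\varphi_k(X_i),\qquad s_i=\pm1.$$
Boundedly many $k$ occur, and $|\sum_k\sum_is_i\varphi_k(X_i)|=|\sum_is_i|\ge1$. So some $\xi_k$ has frequency at least $cn^\eta$. The other factors have bounded $\xi$-derivatives of every order, uniformly in the responses. Repeated integration by parts makes each of these $O(n^{j_0})$ terms negligible. Since $j_0$ is arbitrary, the claim follows.

For a single cube write (4.1) as $1+U^\pm(\xi)$. It depends on at most $3^d$ coordinates of $\xi$. The supremum of $|U^\pm|$ is at most the sum of the $L_1(\mathrm d\xi)$ norms of its mixed derivatives of order at most one in each coordinate. Hence $\mathsf E\sup_{\xi,\pm}|U^\pm|\lesssim n^{-\eta}$. Consequently the conditional laws $\mathbb P_{k,\xi}^\pm$ of the responses in cube $k$ have a common minorant $\Lambda_k$ of mass $1-p$, where $p=n^{-\eta/2}$.

Declare each cube active with probability $p$, independently. Draw its responses from $(\mathbb P_{k,\xi}^\pm-\Lambda_k)/p$ if it is active and from $\Lambda_k/(1-p)$ otherwise. Reveal the active set, and join two active cubes if they share a coordinate of $\xi$. For fixed $J>2/\eta$, some cluster has more than $J$ cubes with probability $O(np^{J+1})\to0$. Different clusters are independent, and a cluster $A$ has law
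$$p^{-|A|}\,\mathsf E_\xi\bigotimes_{k\in A}(\mathbb P_{k,\xi}^\pm-\Lambda_k).$$
Expand the product and apply the claim. For $|A|\le J$ the two laws differ negligibly, and there are $O(n)$ clusters. □

We turn to the effect of censoring. Fix small $\eta,\gamma>0$ and an integer $J>1/\eta$; constants may now depend on them. Let $\rho,h,\ell,u\in[n^{-K},1]$ be sequences such that $1/\ell$ is an integer, $h\le T/8$, and
$$n\ell^d\lesssim n^{-\eta},\qquad \ell^\alpha\lesssim h,\qquad \rho\lesssim n^{-\eta}\min(h^\beta,h^\nu u\ell^\alpha),\qquad n^2(u\ell)^d\rho^2h\lesssim n^{-\eta}.\tag{4.2}$$

Fix a smooth nondecreasing hazard rate $\lambda_0$ which vanishes on $(-\infty,-1]$, is constant on $[T+1,\infty)$, has $\lambda_0'>0$ on $[0,T]$, and satisfies $\int_{-1}^0\lambda_0=\log2$. Let $F_0$ be its distribution function. Take an odd $\Psi\in C_c^\infty(-1,1)$ with $\Psi'(0)=1$ and $\int s\Psi(s)\,\mathrm ds\ne0$, and put
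$$F_1(t)=F_0(t)+\rho h\,\Psi\Big(\frac{t-t_0}h\Big).$$
The densities $f_0,f_1$ satisfy (A2) and differ by $\rho$ at $t_0$. The hazard rate of $F_1$ is $\lambda_1=\lambda_0-b\lambda_0'$, where $s\mapsto b(t_0+hs)/\rho$ is supported in $[-1,1]$ and has each derivative bounded uniformly in $n$.

Let $\xi$ be a polynomial of degree at most $J$ on $\mathbb R^d$, identified with its coefficient vector, and let $\pi$ be the standard Gaussian density of that vector. Put $\Xi=\{|\xi|\le\log n\}$ and $\epsilon=\ell^\alpha/\log^2n$. On $Q=[-1,2]^d$, the polynomial $\epsilon\xi$ and its derivatives are $o(h)$, uniformly over $\Xi$. Fix $\varphi\in C_c^\infty((-1,2)^d)$ equal to one on $Q_0=[0,1]^d$.

Choose $\zeta\ge0$ in $C_c^\infty(\mathbb R^d\setminus\{0\})$ with $\sum_{s\ge0}\zeta(2^sx)=1$ for $0<|x|\le3\sqrt d$. For $x_1,\dots,x_k\in Q$ with $k\le J$, define
$$P_i(x)=\prod_{j\ne i}\frac{(x-x_j)\cdot(x_i-x_j)}{|x_i-x_j|^2},\qquad \chi_i=\sum_{\substack{s_j\ge0\ (j\ne i)\\ \sum s_j\le\log_2(1/u)}}\ \prod_{j\ne i}\zeta(2^{s_j}(x_i-x_j)).$$
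Set $\chi_iP_i=0$ if $x_i$ coincides with another point. We have $0\le\chi_i\le1$, and
$$\chi_i\ne1\quad\text{only if}\quad k\ge2\ \text{ and }\ \prod_{j\ne i}|x_i-x_j|\le Ku.\tag{4.3}$$

Let $\partial_i$ denote differentiation in $\xi$ in the direction $\chi_iP_i/\epsilon$, so that $\partial_i\{\epsilon\xi(x_j)\}=\chi_iI(i=j)$. For $y_i=(x_i,t_i)\in Q\times[-2,\infty)$ put $b_i=b(t_i-\epsilon\xi(x_i))\,I(x_i\in Q_0)$ and
$$H_k(\xi;y_1,\dots,y_k)=\frac1\pi\sum_{\emptyset\ne S\subset\{1,\dots,k\}}(-1)^{|S|}\Big(\prod_{i\in S}\partial_i\Big)\Big(\pi\prod_{i\in S}b_i\Big),\qquad H_0=0.$$
This function is symmetric in the $y_i$. If each $\Phi_i$ is a smooth function of $\xi(x_i)$ alone, bounded together with its derivative, integration by parts gives
$$\int(1+H_k)\prod_i\Phi_i\ \pi\,\mathrm d\xi=\int\prod_i(\Phi_i+b_i\partial_i\Phi_i)\ \pi\,\mathrm d\xi.\tag{4.4}$$

The next lemma shows that selection by censoring can produce the factor $1+H_k$. Put $W=[t_0-2h,t_0+2h]$ and
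$$\lambda_c(t)=\gamma I(-2\le t\le T+2)+\gamma h^{\nu-1}I(t\in W).$$
For Borel functions $v$ on $Q\times[-2,\infty)$ that are Lipschitz in $t$ and constant in $t$ after $T+2$, define
$$\|v\|_*=\sup|v|+\sup_x\operatorname*{ess\,sup}_{t\le T+2}\frac{|\partial_tv(x,t)|}{\lambda_c(t)}.$$
This norm is submultiplicative.

**Lemma 4.2** Assume (4.2). There are probability measures $\mu$ and $\mu_\xi$, and signed measures $\mu_\xi'$, for $\xi\in\Xi$, with the following properties. They are carried by one countable set of functions with $\|v-1\|_*\lesssim1/\log n$. The difference $\mu_\xi-\mu_\xi'$ is uniformly negligible in total variation. For $0\le k\le J$ and all $y_1,\dots,y_k$,
$$\int\prod_{i=1}^kv(y_i)\,\mu_\xi'(\mathrm dv)=\{1+H_k(\xi;y_1,\dots,y_k)\}\int\prod_{i=1}^kv(y_i)\,\mu(\mathrm dv).\tag{4.5}$$

**Proof** The *cost* of a function of $(\xi,y_1,\dots,y_k)$ is the infimum of $\sum_p\sup_\Xi|c_p|\prod_i\|g_{pi}\|_*$ over its countable representations $\sum_pc_p(\xi)\prod_ig_{pi}(y_i)$. Cost is subadditive and submultiplicative. Allowing complex terms changes it by at most a constant factor.

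With $\zeta_1(x)=\zeta(x)x/|x|^2$, each summand of $\chi_iP_i(x)$ equals
$$\prod_{j\ne i}2^{s_j}(x-x_j)\cdot\zeta_1(2^{s_j}(x_i-x_j)).$$
On a fixed large cube, the Fourier coefficient of $\zeta_1(2^s\cdot)$ at frequency $\omega$ is $O\{2^{-sd}(1+2^{-s}|\omega|)^{-d-1}\}$. These bounds are summable uniformly in $s$, and an exponential in $x_i-x_j$ factorizes. Hence each coefficient of $\chi_iP_i$ has cost $O(u^{-1}\log^Jn)$.

The function $(x,s)\mapsto\varphi(x)\,b(t_0+hs-\epsilon\xi(x))/\rho$ is supported inside $Q\times[-2,2]$, and each of its derivatives is bounded uniformly over $\Xi$. Expand it in a Fourier series on that box, and extend each term as a constant in $t$ on either side of $W$. A term of frequency $j$ in $s$ has norm $\|\cdot\|_*\lesssim(1+|j|)h^{-\nu}$. So $b_i$ has cost $O(\rho h^{-\nu})$. In the same way, $\partial_ib_i=-\chi_ib'(t_i-\epsilon\xi(x_i))I(x_i\in Q_0)$ has cost $O(\rho h^{-1-\nu}\log^Jn)$.

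We have $\partial_ib_j=0$ for $i\ne j$, and the coordinate derivatives of $\pi$, divided by $\pi$, are polynomials in $\xi$. Leibniz's rule and (4.2) therefore bound the cost of $H_k$ by
$$(\log n)^K\rho h^{-\nu}\Big(\frac1{u\epsilon}+\frac1h\Big)\lesssim n^{-\eta/2}.$$

Put $\widetilde H_k=\sum_{S\subset\{1,\dots,k\}}(-1)^{k-|S|}H_{|S|}(\xi;y_S)$. It is symmetric and has cost $O(n^{-\eta/2})$. By the polarization identity,
$$\widetilde H_k=\sum_pc_{kp}(\xi)\prod_{i=1}^kg_{kp}(y_i),\qquad \|g_{kp}\|_*\le1,\qquad \sum_p\sup_\Xi|c_{kp}|\lesssim n^{-\eta/2},$$
with real terms. Let $\tau_k$ be a signed measure on $J+1$ fixed points of $[-1,1]$ such that $\int s^j\,\tau_k(\mathrm ds)=I(j=k)$ for $0\le j\le J$. Write $[v]$ for the unit mass at $v$, let $\varsigma=(\log n)^{-3}$, and define
$$\sigma_\xi=\sum_{k=1}^J\sum_pc_{kp}(\xi)\,\varsigma^{-k}\int[1+\varsigma sg_{kp}]\,\tau_k(\mathrm ds).$$
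Then $\int\prod_{i\le k}(v(y_i)-1)\,\mathrm d\sigma_\xi=\widetilde H_k$. By Möbius inversion, $\int\prod_{i\le k}v(y_i)\,\mathrm d\sigma_\xi=H_k$ for $0\le k\le J$. In particular $\sigma_\xi$ has total mass zero. All the $|\sigma_\xi|$ are dominated by one measure $\bar\sigma$, carried by the same functions, of mass $O(\varsigma^{-J}n^{-\eta/2})\le1/2$.

Let $*$ be convolution with respect to pointwise multiplication of functions, and let $N=\lceil\log^2n\rceil$. With $c\le1$ chosen to make $\mu$ a probability measure, put
$$\mu=c\sum_{j=0}^N\bar\sigma^{*j},\qquad \mu_\xi'=\mu+\mu*\sigma_\xi,\qquad \mu_\xi=\mu+c\sum_{j=0}^{N-1}\bar\sigma^{*j}*\sigma_\xi.$$
Moments multiply under $*$, which proves (4.5). The measure $\mu_\xi$ has mass one, and it is nonnegative because $|\sigma_\xi|\le\bar\sigma$. It differs from $\mu_\xi'$ by at most $2^{-N}$. Every function that occurs satisfies $\|v-1\|_*\le(1+\varsigma)^{N+1}-1\lesssim1/\log n$. □

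**Lemma 4.3** Under (4.2), $f_0$ and $f_1$ are indistinguishable. The models can be chosen with $\mathsf P(C<\infty\mid X)\le K_0\gamma$, where $K_0$ depends only on $d$ and $T$.

**Proof** Divide $[0,1]^d$ into cubes of side $\ell$. The *patch* of a cube is the concentric cube of side $3\ell$. In local coordinates the cube is $Q_0$ and its patch is $Q$. Give each patch an independent pair $(\xi,v)$, where $\xi$ has law $\pi_\Xi$, the Gaussian law conditioned on $\Xi$.

Under hypothesis 0, the error hazard is $\lambda=\lambda_0$ and $v$ has conditional law $\mu_\xi$. Under hypothesis 1, it is $\lambda=\lambda_1$ and $v$ has law $\mu$, independently of $\xi$. In both cases $m$ is the sum over the patches of the functions $\epsilon\varphi\xi$, so $\|m\|_{C^\alpha}=o(1)$.

To define the censoring, put in each patch
$$w(x,t)=(1-\gamma)\,v(x,t)\exp\Big\{-\int_{-2}^t(\lambda_0+\lambda_c)\Big\}.$$
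Each patch containing a subject's covariate declares that subject lost with probability $1-w(x,-2)$, independently. In the patch for which $x\in Q_0$, the subject also receives an independent time $C'\in[-2,\infty]$ with hazard rate
$$-\partial_t\log w(x,t)-\lambda(t-\epsilon\xi(x))=(1+o(1))\lambda_c(t).$$
If some patch declares the subject lost, $C$ is uniform on $[-4,-3]$, and hence $C<Y$. Otherwise $C=C'+m(X)-\epsilon\xi(x)$.

For fixed patch parameters, this defines an i.i.d. model in which $e$ is independent of $(X,C)$ and $\mathsf P(C<\infty\mid X)\le K_0\gamma$. The conditional density of $C$ is at most $K_0\gamma$, except on an interval of length $4h$, where it is at most $K_0\gamma h^{\nu-1}$. So the model belongs to $\mathcal P$.

We now give the statistician more information. Each patch reports one record for each subject in it:

- the symbol $\dagger$, if this patch declares the subject lost;
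- otherwise the value $\xi(x)$, if $x\notin Q_0$;
- otherwise $(\min(Y',C'),I(Y'\le C'))$, where $Y'=e+\epsilon\xi(x)$.

The sample can be generated from the records and the design by the same rule under both hypotheses. Given the design, different patches have independent records. Some patch contains more than $J$ subjects with probability $O(n^{1-\eta J})\to0$.

Consider a patch with distinct points $x_1,\dots,x_k$, $k\le J$. Given $(\xi,v)$, record $i$ has law $[\dagger]+A_i(\lambda)$. If $x_i\notin Q_0$, then $A_i(\lambda)=w(x_i,-2)([\xi(x_i)]-[\dagger])$. If $x_i\in Q_0$, then
$$A_i(\lambda)=-w(x_i,-2)[\dagger]-\partial_tw(x_i,t)\,\mathrm dt\otimes[0]+w(x_i,t)\,\lambda(t-\epsilon\xi(x_i))\,\mathrm dt\otimes([1]-[0]).$$
In both cases $A_i$ has mass zero and is linear in $v(x_i,\cdot)$.

Let $\mathbb P_0,\mathbb P_1$ be the laws of the records of this patch. Let $\chi_i^S$ be the cutoff computed from the points $(x_j)_{j\in S}$. We claim that $\mathbb P_0$ differs negligibly from
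$$\mathbb Q=\iint\sum_{S\subset\{1,\dots,k\}}\ \bigotimes_{i\notin S}[\dagger]\ \bigotimes_{i\in S}A_i(\lambda_0-\chi_i^Sb\lambda_0')\ \mu(\mathrm dv)\,\pi_\Xi(\mathrm d\xi).\tag{4.6}$$

To see this, replace $\mu_\xi$ by $\mu_\xi'$ and expand $\bigotimes_i([\dagger]+A_i(\lambda_0))$ over subsets $S$. By (4.5), the term indexed by $S$ is obtained by integrating against $\mu$ after multiplying $\prod_{i\in S}v(y_i)$ by $1+H_{|S|}$. The function $H_{|S|}$ and its mixed first derivatives in the $t_i$ are bounded by a polynomial in $n$ and $|\xi|$. Thus $\pi_\Xi$ can be replaced by $\pi$ with negligible error.

For fixed $(t_i)$, apply (4.4) to each product of components of the $A_i$. There $\Phi_i$ is a constant, or a test function of $\xi(x_i)$ with $x_i\notin Q_0$, or $\lambda_0(t_i-\epsilon\xi(x_i))$. The operator $1+b_i\partial_i$ leaves the first two unchanged and turns the third into $(\lambda_0-\chi_i^Sb\lambda_0')(t_i-\epsilon\xi(x_i))$. The resulting identity holds for all $(t_i)$, so it can be differentiated in those $t_i$ that carry the component $-\partial_tw$. Returning from $\pi$ to $\pi_\Xi$ proves the claim.

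If every $\chi_i^S$ equals one, then $\mathbb Q=\mathbb P_1$. Otherwise call the patch *bad*, and write $\Pi_i=[\dagger]+A_i(\lambda_1)$. Since $\Pi_i\{\dagger\}\ge\gamma/2$, both $[\dagger]$ and $|A_i(\lambda_1)|$ are at most $K\Pi_i$. Define
$$\Theta(t,\delta)=I(t\in W)\{\delta+(1-\delta)h^{1-\nu}\},$$
and let $\Theta=0$ on the other records. If $x_i\in Q_0$, the uncensored and censored densities of $\Pi_i$ on $W$ are of order $1$ and $h^{\nu-1}$. Therefore
$$|A_i(\lambda_0-\chi_i^Sb\lambda_0')-A_i(\lambda_1)|\lesssim\rho\,\Theta\,\Pi_i,\qquad \int\Theta^2\,\mathrm d\Pi_i\lesssim h+h^{2-\nu}\lesssim h.$$
Expanding (4.6) around $\lambda_1$ gives $|\mathbb Q-\mathbb P_1|\lesssim\rho(\sum_i\Theta_i)\mathbb P_1$, where $\Theta_i$ is $\Theta$ evaluated at record $i$. Hence $\mathbb Q$ is a probability measure, and its $\chi^2$ divergence from $\mathbb P_1$ is $O(\rho^2h)$.

The configurations in (4.3) have volume $O(u^d\log^Jn)$. The expected number of bad patches is therefore at most
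$$K\ell^{-d}\sum_{k=2}^J(n\ell^d)^ku^d\log^Jn\lesssim n^2(u\ell)^d\log^Jn.$$
By (4.2), the Kullback–Leibler divergence between the products over patches of $\mathbb Q$ and of $\mathbb P_1$, averaged over the design, is $O(n^{-\eta}\log^Jn)$. There are polynomially many patches, so the negligible errors also sum to $o(1)$. Pinsker's inequality completes the proof. □

We can now state the main result.

**Theorem 4.1** Let $d\ge1$, $\alpha>0$, $\beta>1$, $0\le\nu\le1$ and $T>0$, and let $\mathcal P$ be defined by (A1)–(A4) with $L$ sufficiently large. Then
$$\lim_{n\to\infty}\frac{-\log\mathcal R_n}{\log n}=\min(\kappa_1,\kappa_2,\kappa_3).$$
When $m$ is known, the minimax risk is of order $(\log n/n)^{\beta/(2\beta+1)}$. Put
$$\alpha^*=\max\Big\{\frac d{2\beta-1},\ \frac{\beta d}{2\beta+2},\ \frac{\beta d-\min(1,\nu d)}{2\beta+1}\Big\}.$$
If $\alpha>\alpha^*$, then $\mathcal R_n$ has this same order. If $\alpha=\alpha^*$, it has this order up to a power of $\log n$. If $\alpha<\alpha^*$, it is larger by at least a positive power of $n$.

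**Proof** Take $m=0$, $C=\infty$ and $h=c(\log n/n)^{1/(2\beta+1)}$. Consider the densities $f_\circ+h^\beta\Psi'((\cdot-t_j)/h)$, where the $\asymp1/h$ bumps have disjoint supports in $(0,T)$. Their Kullback–Leibler divergences for the whole sample are $O(nh^{2\beta+1})$. For small $c$, Fano's inequality [17, Chapter 2] gives the lower bound $(\log n/n)^{\kappa_1}$ up to a constant, even when $m$ is known.

Conversely, subtracting a known $m$ gives a model with regression function zero, which belongs to $\mathcal P$ for every $\alpha$. Theorem 3.1 with large $\alpha$ then gives the matching upper bound for the oracle.

Lemma 4.1 gives $\mathcal R_n\ge n^{-\kappa_2-o(1)}$. It remains to treat the case $\kappa_3\le\min(\kappa_1,\kappa_2)$. Put
$$\bar\rho=n^{-\kappa_3},\qquad \bar h=\begin{cases}\bar\rho^{1/\beta},&\nu d<a,\\ 1,&\nu d\ge a,\end{cases}\qquad \bar u=(n\bar\rho^2\bar h)^{-1/d}.$$
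Then $\bar u\le1$ because $\kappa_3\le\kappa_1$, and $n^{-\alpha/d}\le\bar h$ because $\kappa_3\le\kappa_2$. The definition of $\kappa_3$ is equivalent to $\bar\rho=\bar h^\nu\bar u^an^{-\alpha/d}$. Choose
$$h=\min(1,T/8)\,\bar h,\qquad \rho=\bar\rho\,n^{-\eta(1+\alpha/d)},\qquad u=\begin{cases}1,&\alpha\le1,\\ \bar u,&\alpha>1,\end{cases}\qquad \ell\asymp\frac{\bar u}u\,n^{-(1+\eta)/d}.$$
We have $h^\nu u\ell^\alpha\asymp\bar\rho n^{-\eta\alpha/d}$ and $n^2(u\ell)^d\bar\rho^2h\asymp n^{-\eta}$, so (4.2) holds. Lemma 4.3 yields $\mathcal R_n\gtrsim\rho$. Since $\eta$ is arbitrary, this and Theorem 3.1 identify the limit.

Finally, $\kappa_2\ge\kappa_1$ is equivalent to $(2\beta-1)\alpha\ge d$, and $\kappa_3\ge\kappa_1$ is equivalent to
$$(2\beta+1)\alpha+\min(\alpha,1,\nu d)\ge\beta d.$$
The same equivalences hold with strict inequalities. The assertions about $\alpha^*$ now follow from Theorem 3.1 and the lower bounds. □

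## §5. Examples

Table 1 lists some values of the threshold in Theorem 4.1.

**Table 1** The regression smoothness $\alpha^*$ above which the oracle rate is attained.

| $d$ | Censoring | $\beta=3/2$ | $\beta=2$ | $\beta=4$ | $\beta\to\infty$ |
|---|---|---|---|---|---|
| 1 | $\nu=1$ | 1/2 | 1/3 | 2/5 | 1/2 |
| 1 | $\nu=0$ | 1/2 | 2/5 | 4/9 | 1/2 |
| 5 | $\nu=1$ | 5/2 | 9/5 | 19/9 | 5/2 |
| 5 | $\nu=0$ | 5/2 | 2 | 20/9 | 5/2 |

With one covariate and a Lipschitz regression function, the oracle rate is attained for every $\beta>1$ under (A1)–(A3) alone. This confirms Efromovich's conjecture in this model at the level of uniform rates.

For rougher regression functions censoring has a price. Take $d=1$, $\beta=2$ and $1/3<\alpha<2/5$. The oracle rate is attainable with complete data, and also with a bounded censoring density. It is not attainable when $\nu=0$. By Lemma 4.3, this remains so if the design is known to be uniform and the censoring probability at every covariate value is below any prescribed positive number.

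Lemma 4.3 also applies to smooth functionals. For $\alpha<d/2$, take $\bar h=1$ and $\bar\rho=n^{-\kappa_0}$ in the proof of Theorem 4.1; then (4.2) still holds. The laws $F_0,F_1$ have equal means, while their uniform distance and the difference of their variances are of order $\rho$. So the exponent $(\alpha+a)/(d+2a)$ for $\widetilde F_n$ in Theorem 3.1 is optimal. The error variance cannot be estimated with a larger exponent either, even with exponential tails and light censoring. Without censoring its exponent is $\min\{1/2,\,2(\alpha+a)/(d+4a)\}$ [10], which is strictly larger in this range.

We have not determined the factor $n^{o(1)}$ in $\mathcal R_n$ for $\alpha\le\alpha^*$. The lower bound for $\kappa_3$ uses censoring that depends on $X$, and is not claimed for censoring independent of $X$. The estimator uses the parameters of $\mathcal P$, and its adaptation and efficient computation are not addressed.
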